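# Hierarchical Gradient Quantization with Optimal Distortion for Every Singular-Value Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated edge learning requires devices to upload high-dimensional gradients using few bits per coefficient. Du, Yang and Huang proved that a hierarchy of low-dimensional codebooks comes within a constant factor of the optimal distortion for white Gaussian gradients. Later work removed the constant factor, with guarantees that depend on a gradient only through its norm. We treat the gradient as a matrix with $d$ entries and compete with the best quantizer that knows all its singular values and has unlimited computing power. For matrices of bounded aspect ratio, we construct one quantizer that matches this benchmark on every input, up to $\varepsilon$ in rate and normalized distortion, in $O_\varepsilon(d^{3/2})$ operations. It alternates block quantization with prediction in the singular basis of the current reconstruction. An exactly unbiased version attains the optimal variance in the same sense, which gives a sharper learning convergence bound. For a signal in Gaussian noise, the optimal distortion above a threshold rate is obtained explicitly. It can lie below the white Gaussian limit by an arbitrarily large factor.

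## I. Introduction

The uplink cost of federated learning is dominated by stochastic gradients, and their dimension rules out an exhaustive codebook search. Du, Yang and Huang [1] therefore split a gradient into its norm, short normalized blocks, and a *hinge vector* of block weights. For $\mathbf g\sim N(0,I_d)$, long blocks and $B\le d$ bits, their Theorem 1 states that

$$-\frac{2\ln2}{d}B\le\ln\frac{\mathbb E\|\mathbf g-\hat{\mathbf g}\|^2}{d}\le c_{\rm gap}-\frac{2\ln2}{d}B+o(1),\tag{1}$$

where $c_{\rm gap}\to\ln2$ as the block length grows with the number of blocks fixed. Their Theorem 2 bounds the learning convergence rate in terms of this distortion.

The lower bound in (1) is specific to white Gaussian gradients. The gradient of a network layer is a matrix, and its singular values may permit a much smaller error. This paper shows that a hierarchical quantizer can attain the smallest error permitted by those singular values, whatever they are.

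### A. Stochastic Gradient Quantization

QSGD [2] rounds each coordinate at random. EDEN [3], TurboQuant [4] and DASHQuant [5] rotate the input before scalar quantization, which gives Gaussian-type guarantees for arbitrary vectors. Block codebooks reduce the remaining loss [6], [7]. The limit for guarantees based on the norm alone is relative distortion $2^{-2R}$ at $R$ bits per coefficient. Spherical codes approach it [8], and sparse regression codes do so in polynomial time [9].

### B. Quantization of Subspaces and Matrices

Dai, Liu and Rider [10] bound the optimal distortion on Grassmann manifolds using unstructured codebooks. ATOMO [11], PowerSGD [12] and low-precision factorization [13] exploit decaying singular values efficiently, but are not shown to attain the rate–distortion limit. Harbuzova, Ordentlich and Polyanskiy [14] study a different form of universality, over the distortion metric.

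When both matrix dimensions grow, the performance of a random codebook is governed by spherical integrals. Their limits are variational problems over Brownian paths [15], [16]. To our knowledge, no polynomial-time quantizer was known to attain the optimal distortion for a general spectrum.

Our construction draws on several earlier ideas. Transmitting a diffusion path in small increments is the method of Theis et al. [17]. Selecting increments from Gaussian codebooks by correlation appears in [9] and [18]. The drift in our analysis is Föllmer's (see [19]), which also underlies stochastic localization [20]. Prediction in an observed singular basis follows rotationally invariant estimation [21], and our integration-by-parts identities are Schwinger–Dyson equations, as in [22].

### C. Contributions and Organization

- **Multi-Stage Hierarchical Architecture.** We show that each increment of a near-optimal encoding can be found among a number of candidates that does not depend on the dimension. No spherical integral has to be evaluated.
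- **Optimal Distortion for Every Spectrum.** Theorem 1 removes both the Gaussian assumption and the constant gap from (1). Up to $\varepsilon$, no quantizer has a better guarantee expressible through singular values. Corollary 1 gives an explicit case.
- **Learning Convergence.** Theorem 2 gives an exactly unbiased quantizer with optimal variance for every spectrum. The resulting convergence bound needs no isotropy assumption.

*Organization.* Section II defines the benchmarks. Section III describes the quantizer, and Section IV analyzes it. Section V gives the bit allocation and the main theorem. Section VI treats learning, and Section VII concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

Each of $K$ devices sends a stochastic gradient $G\in\mathbb R^{p\times q}$ to a server. We write $d=pq$ and assume $p\le q\le\kappa p$ for a fixed $\kappa$. Any vector can be arranged as a square matrix by adding a vanishing fraction of zeros. The Frobenius, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$.

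The scale $\|G\|/\sqrt d$ is rounded up to a power of two, and its exponent is sent in a header that we do not count. We may thus assume $\|G\|\le\sqrt d$. A *quantizer of rate $R$* is an encoder and a decoder with at most $2^{Rd}$ messages. They may share randomness that is independent of the input.

The *orbit* of $G$ is the set of matrices $O_1GO_2^T$ with $O_1,O_2$ orthogonal. These are the matrices with the same singular values as $G$. A distribution is *invariant* if all these maps preserve it. For $G'$ uniform on the orbit of $G$, define

$$D_G(R)=\frac1d\inf\mathbb E\|G'-\hat G'\|^2,\tag{2}$$

where the infimum is over all quantizers of rate $R$. Define $V_G(R)$ in the same way, over quantizers that are unbiased at every point of the orbit.

The quantizers in these infima may depend on the spectrum and may take exponential time. Our aim is to match them with one efficient quantizer.

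We count exact real operations, including Gaussian sampling, and charge $O(p^2q)$ for a singular value decomposition (SVD). The notation $o(\cdot)$ refers to $d\to\infty$ with all other parameters fixed, uniformly in the input.

## III. Multi-Stage Hierarchical Gradient Quantization

*1) The block quantizer.* Each stage uses a randomized version of the equal-allocation block quantizer of [1]. Let $x\in\mathbb R^d$ with $\|x\|\le\sqrt d$, and let $L\le d$ be a power of two. Pad $x$ with zeros to the next power of two, $d'=ML$. Apply random signs, the normalized Hadamard transform and a random permutation. Split the result into $M$ blocks of length $L$, and set

$$B_s=\left\lfloor\frac{\|x\|^2}{2M\ln2}\right\rfloor\le L.$$

Each block has its own shared codebook of $2^{B_s}$ independent $N(0,I_L)$ vectors. The encoder sends $B_s$ and, for each block, the index of the codeword having the largest inner product with that block. The decoder concatenates the codewords, inverts the transform and removes the padding. Call its output $\xi$.

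**Lemma 1** (Gaussian increments). *The block quantizer uses at most $\|x\|^2/(2\ln2)+O(\log 2L)$ bits and $O(d\log d+2^Ld)$ operations. Its output can be coupled with $W\sim N(0,I_d)$ so that $\mathbb E\|\xi-x-W\|^2\le Cd/L$, where $C$ is absolute.*

*Proof:* See Appendix A. □

*2) Two auxiliary quantizers.* The following elementary constructions handle large singular values and small biases. They are variants of those in [13] and [2].

**Lemma 2.** *Let $0<\varepsilon\le1/2$ and let $d$ be large. Each of the following takes $O(d^{3/2})$ operations.*

*(a) A matrix of norm at most $\sqrt d$ and rank at most $\varepsilon^2p$ can be encoded with error of norm at most $\varepsilon\sqrt d$, using $O(\varepsilon d)$ bits.*

*(b) A matrix $e$ with $\|e\|\le d$ has an unbiased encoding $Q(e)$ that uses $O(\varepsilon\log(1/\varepsilon)d)$ bits and satisfies $\mathbb E\|Q(e)-e\|^2\le4\|e\|^2/\varepsilon+\varepsilon d$.*

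*Proof:* See Appendix B. □

*3) Candidate directions.* For an odd function $f$, let $f(A)$ be the matrix obtained by applying $f$ to the singular values of $A$. Then

$$\|f(A)-f(A')\|\le{\rm Lip}(f)\,\|A-A'\|.\tag{3}$$

For symmetric matrices with eigenpairs $(\lambda_i,e_i)$ and $(\lambda'_j,e'_j)$, this follows because the squared left side is $\sum_{i,j}|f(\lambda_i)-f(\lambda'_j)|^2\langle e_i,e'_j\rangle^2$. The general case follows by passing to $\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$. In particular, the map ${\rm clip}_\Gamma$ that caps singular values at $\Gamma\sqrt q$ is 1-Lipschitz.

The scheme has parameters $\Gamma,b,T,\eta,\Lambda,\delta,L$, all independent of $d$. Let $\mathcal F_\Lambda$ be the set of odd $\Lambda$-Lipschitz functions that are bounded by $\Gamma\sqrt q$ and constant on $[\Lambda\sqrt q,\infty)$. For a target matrix $X$ with $\|X\|\le2\sqrt d$, put

$$\mathcal C(Z)={\rm conv}\{f(Z+\beta X):f\in\mathcal F_\Lambda,\ 0\le\beta\le b\}.$$

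We discretize this set as follows. Restrict $f$ to a piecewise linear $\eta\sqrt q$-net of $\mathcal F_\Lambda$ in the supremum norm. Restrict $\beta$ to an $\eta/(2\Lambda)$-net, and the convex weights to an $\eta/\Gamma$-net in $\ell_1$. The resulting set $\mathcal U(Z)\subset\mathcal C(Z)$ has size bounded independently of $d$. By (3), every point of $\mathcal C(Z)$ is within $3\eta\sqrt d$ of it.

> **Scheme 1** (Candidate List). Start from $Z=0$ and perform $T/\delta$ stages, with fresh shared randomness at each stage.
>
> 1. The encoder chooses $u\in\mathcal U(Z)$.
> 2. Both sides compute the same SVD $Z=\sum_{i\le p}z_ie_ie_i'^T$. The encoder sends the integers $n_i$ nearest to $e_i^Tue_i'$. Set $v=\sum_in_ie_ie_i'^T$.
> 3. The encoder block-quantizes $\sqrt\delta(u-v)$, with output $\xi$.
> 4. Both sides replace $Z$ by $Z+\delta v+\sqrt\delta\,\xi$.
>
> The reconstruction is $Z/T$. The encoder tries every sequence of choices in Step 1. It keeps the reconstructions that have norm at most $2\Gamma\sqrt d$ and fit the bit budget. Together with the zero matrix, these form the list $\mathcal L(X)$.

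The vector $(n_i)$ plays the role of a hinge vector in the singular basis. It costs $O(p\log q)=o(d)$ bits. The list has bounded size and is computed in $O(d^{3/2})$ operations. Decoding a message does not require $X$.

## IV. Distortion Analysis

The first result explains why so few directions suffice.

**Lemma 3** (Means of tilted orbit measures). *Given $\kappa,\Gamma,H\ge1$ and $\eta>0$, there is $\Lambda$ such that the following holds for large $d$. Let $P$ be uniform on an orbit with operator norm at most $\Gamma\sqrt q$. Let*

$$\mu(dY)\propto e^{\langle A,Y\rangle+r(Y)}P(dY),$$

*where $\|A\|\le H\sqrt d$, $r$ is smooth, and $\mathbb E_\mu\|\nabla r\|^2\le\sqrt d$. Then $\|\mathbb E_\mu Y-f(A)\|\le\eta\sqrt d$ for some $f\in\mathcal F_\Lambda$.*

*Proof:* See Appendix C. □

To compare the list with an arbitrary quantizer, call a random matrix *$R$-admissible* if its law is at most $2^{Rd}$ times an invariant probability measure.

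Suppose that we rotate $G$ uniformly, apply a quantizer of rate $R$, and rotate back. This *symmetrized output* is $R$-admissible, by a union bound over the codewords followed by averaging over the shared randomness. Clipping preserves admissibility. The difference of independent $R_1$- and $R_2$-admissible matrices is $(R_1+R_2)$-admissible.

Write $\phi_{X,\lambda}(Y)=\langle X,Y\rangle-\lambda\|Y\|^2$.

**Proposition 1** (The list matches every quantizer). *Given $\kappa,\Gamma\ge1$ and $R,\varepsilon,\varepsilon'>0$, the other parameters of Scheme 1 can be chosen so that the following holds for large $d$, with bit budget $(R+\varepsilon)d$. Let $\|X\|\le2\sqrt d$, let $\lambda\in[0,1]$, and let $Y$ be $R$-admissible with $\|Y\|_{\rm op}\le\Gamma\sqrt q$. Then, with probability at least $1-\varepsilon'$,*

$$\max_{\hat Y\in\mathcal L(X)}\phi_{X,\lambda}(\hat Y)\ge\mathbb E\phi_{X,\lambda}(Y)-\varepsilon d.$$

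*Proof:* See Appendix D. □

**Remark 1** (Interpretation). The proof tracks a smoothed log-probability that a random codeword, tilted by the current state $Z$, is good for the target. This potential starts at about $-Rd\ln2$ or higher and is never positive. At each stage, some candidate raises it by almost the number of nats transmitted. The total message length is therefore at most about $Rd$ bits.

## V. Quantization Bit Allocation

Proposition 1 requires a bounded operator norm. We spend a small part of the budget on the few singular values that violate this requirement.

> **Scheme 2** (Bit Allocation). Set $\Gamma=1/\varepsilon$, $G_0={\rm clip}_\Gamma(G)$ and $G_1=G-G_0$. Encode $G_1$ as $\hat G_1$ by Lemma 2(a). Give $(R+\varepsilon)d$ bits to Scheme 1, and send the member $\hat Y$ of $\mathcal L(2G_0)$ nearest to $G_0$. Output $\hat G=\hat Y+\hat G_1$.

**Theorem 1** (Optimality for Every Spectrum). *For all $\kappa\ge1$ and $R,\varepsilon>0$, there are $C$ and $d_0$ with the following property. For $d\ge d_0$, one quantizer of rate $R+\varepsilon$, using at most $Cd^{3/2}$ operations, satisfies*

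$$\frac1d\mathbb E\|G-\hat G\|^2\le D_G(R)+\varepsilon\qquad\text{for every }G\text{ with }\|G\|\le\sqrt d.\tag{4}$$

*Proof:* At most $\varepsilon^2p$ singular values of $G$ exceed $\Gamma\sqrt q$, so Lemma 2(a) applies to $G_1$.

Take a quantizer within $\varepsilon$ of the infimum (2), and let $Y$ be its symmetrized output at $G$, followed by ${\rm clip}_\Gamma$. Then $Y$ is $R$-admissible. By (3), $\mathbb E\|Y-G_0\|^2\le d(D_G(R)+\varepsilon)$.

Since $\phi_{2G_0,1}(Y)=\|G_0\|^2-\|Y-G_0\|^2$, Proposition 1 gives

$$\|\hat Y-G_0\|^2\le d(D_G(R)+2\varepsilon)$$

with probability at least $1-\varepsilon$. We always have $\|\hat Y-G_0\|^2\le d$, because the list contains zero. Adding the error of $\hat G_1$ gives distortion $D_G(R)+O(\varepsilon)$ at rate $R+O(\varepsilon)$. Rescaling $\varepsilon$ finishes the proof. □

The matching converse is immediate from (2). Every quantizer of rate $R$ has error at least $dD_G(R)$ on average over the orbit of $G$. If $G$ is random with any invariant law, conditioning on its spectrum gives the lower bound $d\,\mathbb ED_G(R)$. Thus Scheme 2 is asymptotically optimal for all invariant sources at once.

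For a signal in Gaussian noise, the result takes the form of (1).

**Corollary 1** (Explicit Distortion Law). *Fix $\kappa,a,R,\varepsilon$. Let $G=S+W$, where $S$ is uniform on any orbit with $\|S\|^2\le ad$, and $W$ is an independent standard Gaussian matrix. Let $\mathcal P=e^{2h(G)/d}/(2\pi e)$ be the entropy power of $G$. If $R\ge\frac12\log_2\mathcal P+\varepsilon$ and $d$ is large, Scheme 2 can be run with $B=Rd$ bits in total so that*

$$\ln\mathcal P-\frac{2\ln2}{d}B\le\ln\frac{\mathbb E\|G-\hat G\|^2}{d}\le\ln\mathcal P-\frac{2\ln2}{d}B+\varepsilon.\tag{5}$$

*The lower bound holds for every quantizer. With $x_i$ the eigenvalues of $GG^T/q$ and $\alpha=p/q$,*

$$\ln\mathcal P=\mathbb E\Big[\frac2d\sum_{i<j}\ln|x_i-x_j|+\frac{q-p}{d}\sum_i\ln x_i\Big]+c_\alpha+o(1),\tag{6}$$

*where $c_\alpha=\frac12-\frac\alpha2\ln\alpha+\frac{(1-\alpha)^2}{2\alpha}\ln(1-\alpha)$ and $c_1=\frac12$.*

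*Proof:* See Appendix E. □

**Remark 2** (Size of the gain). For $S=0$ we have $\mathcal P=1$, and (5) is (1) with an arbitrarily small gap. Now let $p=q$ and $S=\sqrt{aq}\,O$, with $O$ uniformly orthogonal. The expected empirical variance of the $x_i$ is $2a+1+o(1)$. Jensen's inequality in (6) gives

$$\mathcal P\le\sqrt{e(4a+2)}+o(1).$$

The best norm-based guarantee has $1+a$ in place of $\mathcal P$. The gain is therefore unbounded in $a$, although the entries of $G$ are uncorrelated and $G$ is far from having low rank.

## VI. Learning Convergence Rate Analysis

The convergence proof in [1] treats the quantization error as having mean zero. The next theorem enforces this for every input, at the least possible variance.

**Theorem 2** (Optimal Unbiased Quantization). *For all $\kappa\ge1$ and $R,\varepsilon>0$, and all large $d$, one quantizer of rate $R+\varepsilon$, using $O_{\kappa,R,\varepsilon}(d^{3/2})$ operations, satisfies*

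$$\mathbb E\hat G=G,\qquad\frac1d\mathbb E\|G-\hat G\|^2\le V_G(R)+\varepsilon$$

*for every $G$ with $\|G\|\le\sqrt d$.*

*Proof:* See Appendix F. □

Suppose that the loss $F\ge F^*$ has an $\ell$-Lipschitz gradient. Given the past, let the device gradients $G_{n,k}$ be independent, with mean $\nabla F(\theta_n)$ and variance at most $\sigma^2$. Each device applies Theorem 2 with independent randomness. The server sets $\theta_{n+1}=\theta_n-\frac\gamma K\sum_k\hat G_{n,k}$.

**Corollary 2** (Learning Convergence Rate). *For $\gamma\le1/\ell$,*

$$\frac1N\sum_{n<N}\mathbb E\|\nabla F(\theta_n)\|^2\le\frac{2(F(\theta_0)-F^*)}{\gamma N}+\frac{\ell\gamma}{K}(\sigma^2+\bar V),$$

*where $\bar V$ is the average over $n$ and $k$ of $\mathbb E\big[dV_{G_{n,k}}(R)+4\varepsilon\|G_{n,k}\|^2\big]$.*

*Proof:* Rounding the scale changes the additive error in Theorem 2 to at most $4\varepsilon\|G_{n,k}\|^2$. By unbiasedness and independence, the averaged gradient has conditional mean $\nabla F(\theta_n)$ and conditional variance at most $\sigma^2/K+K^{-2}\sum_k\mathbb E\|\hat G_{n,k}-G_{n,k}\|^2$. Smoothness bounds the expected change in $F$ by $-\frac\gamma2\|\nabla F(\theta_n)\|^2$ plus $\ell\gamma^2/2$ times this variance. Sum over $n$. □

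This descent argument is standard. The improvement lies in $\bar V$: apart from the $\varepsilon$ terms, no unbiased quantizer of rate $R$ supplies a smaller variance bound as a function of the singular values. We do not claim a lower bound for other learning algorithms.

## VII. Concluding Remarks

Short block codebooks and a bounded number of SVDs suffice to attain the optimal distortion, and the optimal unbiased variance, for every spectrum. The result is asymptotic. The constants arising from the nets are very large, so the scheme is not practical as it stands. Polynomial dependence on $1/\varepsilon$, uniformity over unbounded aspect ratios, and a finite-precision analysis remain open.

## Appendix

### A. Proof of Lemma 1

The bit and operation counts follow from the construction. Condition on the transform, and let $x_i$ be the $i$th block, with direction $s_i$. If $x_i=0$, the encoder uses any fixed unit vector for $s_i$.

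The selected codeword is $\zeta_is_i$ plus an independent standard Gaussian on $s_i^\perp$. Here $\zeta_i$ is the maximum of $2^{B_s}$ standard normals. Replace each $\zeta_i$ by a fresh standard normal $\zeta_i'$, invert the transform and remove the padding. This defines a standard Gaussian $W$ with

$$\|\xi-x-W\|^2\le\sum_i(\zeta_i-\zeta'_i-\|x_i\|)^2.$$

Put $a=\|x\|/\sqrt M$. The maximum of $n$ standard normals is within an absolute constant of $\sqrt{2\ln n}$ in $L^2$. Hence $\mathbb E(\zeta_i-\zeta_i'-a)^2\le C$.

Each transformed coordinate has fourth moment at most $3\|x\|^4/d'^2$. Given the signs, $\|x_i\|^2$ is a sum of $L$ samples drawn without replacement, with mean $a^2$. Thus ${\rm Var}\|x_i\|^2\le3a^4/L$. It follows that $\mathbb E(\|x_i\|-a)^2\le3a^2/L\le3$. Summing over the $M\le2d/L$ blocks proves the lemma.

### B. Proof of Lemma 2

(a) Let $k=\lceil\varepsilon^2p\rceil$. Write the matrix as $G_1=AO^T$, where $A$ is $p\times k$ and $O$ has orthonormal columns. Round $A$ to $\hat A$ on a grid of step $\varepsilon\sqrt{d/(pk)}$. Both sides compute an orthonormal basis $U$ of the column space of $\hat A$. Then

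$$\|G_1-UU^TG_1\|\le\|A-\hat A\|\le\varepsilon\sqrt d/2.$$

Round $U^TG_1$ on a grid of step $\varepsilon\sqrt{d/(qk)}$, which adds error at most $\varepsilon\sqrt d/2$. The two integer arrays, padded to $pk$ and $qk$ entries, have mean square $O(\varepsilon^{-2})$. Elias coding therefore uses $O(qk\log(1/\varepsilon))=O(\varepsilon d)$ bits.

(b) Send the least $t\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $\|e\|\le t\sqrt d$. Let $s_i=\sum_{j\le i}\varepsilon|e_j|/t$, so that $s_d\le\varepsilon d$. For $\omega$ uniform on $[0,1)$, put

$$k_i=\lfloor s_i+\omega\rfloor-\lfloor s_{i-1}+\omega\rfloor,\qquad Q(e)_i={\rm sign}(e_i)\,k_it/\varepsilon.$$

Each $k_i$ is an unbiased rounding of $\varepsilon|e_i|/t$ to a neighboring integer, so its variance is at most its mean. The total variance is at most $t^2d/\varepsilon\le4\|e\|^2/\varepsilon+\varepsilon d$. Since $\sum_ik_i\le\varepsilon d+1$, Elias coding of the nonzero values and the gaps between them gives the bit count.

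### C. Proof of Lemma 3

By invariance, assume that $A$ is diagonal with entries $z_i\ge0$. Put $m=\mathbb E_\mu Y$.

Let $\partial^{\rm row}_{ij}$ be differentiation along the rotation that moves rows $(Y_{i\cdot},Y_{j\cdot})$ with velocity $(Y_{j\cdot},-Y_{i\cdot})$. Define $\partial^{\rm col}_{ij}$ likewise. For $i<j\le p$, set $\partial^\pm_{ij}=\partial^{\rm row}_{ij}\pm\partial^{\rm col}_{ij}$ and $S^\pm_{ij}=Y_{ji}\pm Y_{ij}$. Direct calculation gives

$$\partial^\pm_{ij}\langle A,Y\rangle=(z_i\mp z_j)S^\pm_{ij},\qquad\partial^\pm_{ij}S^\pm_{ij}=-2(Y_{ii}\mp Y_{jj}).$$

For $i\le p<j$, we have $\partial^{\rm col}_{ij}\langle A,Y\rangle=z_iY_{ij}$. For each of these derivatives and every smooth $g$, invariance of $P$ gives

$$\mathbb E_\mu\big[\partial g+g\,\partial\langle A,Y\rangle+g\,\partial r\big]=0.\tag{7}$$

The row and column derivatives of $r$ are antisymmetrized entries of $(\nabla r)Y^T$ and $Y^T\nabla r$. Hence

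$$\sum_\partial(\partial r)^2\le C\Gamma^2q\|\nabla r\|^2.\tag{8}$$

*1) Making the mean nearly diagonal.* Use the orthonormal off-diagonal coordinates $(m_{ji}\pm m_{ij})/\sqrt2$ for $i<j\le p$, and $m_{ij}$ for $j>p$. Denote them by $m_\alpha$, and associate with them the linear forms $\alpha(z)=z_i\mp z_j$ and $\alpha(z)=z_i$, respectively. Taking $g=1$ in (7) and using (8) gives

$$\sum_\alpha\alpha(z)^2m_\alpha^2=O(q\sqrt d).$$

Let $\rho=d^{-1/8}\sqrt q$ and $\bar z_i=\rho\lfloor z_i/\rho+\omega\rfloor$, with one $\omega$ uniform on $[0,1)$. Then $\Pr(\alpha(\bar z)\ne0)\le|\alpha(z)|/\rho$. By Cauchy–Schwarz, some $\omega$ satisfies

$$\sum_{\alpha(\bar z)\ne0}m_\alpha^2\le\frac{\|m\|}{\rho}\Big(\sum_\alpha\alpha(z)^2m_\alpha^2\Big)^{1/2}=O(d^{7/8}).$$

Deleting these coordinates leaves a block diagonal matrix. It has one symmetric block for each nonzero value of $\bar z$, and one rectangular block for the value zero. An orthogonal change of bases that fixes $\bar A={\rm diag}(\bar z)$ diagonalizes all the blocks.

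Work in these bases from now on. The off-diagonal part of $m$ has norm $o(\sqrt d)$, and $\|A-\bar A\|=o(\sqrt d)$. The exponent defining $\mu$ equals $\langle\bar A,Y\rangle+\bar r(Y)$, where $\mathbb E_\mu\|\nabla\bar r\|^2=o(d)$.

*2) Comparing diagonal entries.* Apply (7) to $\bar A,\bar r$ with $g=S^\pm_{ij}$. This gives

$$m_{ii}\mp m_{jj}=w^\pm_{ij}(\bar z_i\mp\bar z_j)+e^\pm_{ij},$$

where $w^\pm_{ij}=\frac12\mathbb E_\mu(S^\pm_{ij})^2$ and $e^\pm_{ij}=\frac12\mathbb E_\mu[S^\pm_{ij}\partial^\pm_{ij}\bar r]$. We have $\sum w^\pm_{ij}\le\Gamma^2d$. By (8) and Cauchy–Schwarz, $\sum|e^\pm_{ij}|=o(d\sqrt q)$.

Draw $(x,y)$ and $(x',y')$ independently and uniformly from the $2p$ points $\pm(\bar z_i,m_{ii})/\sqrt q$. Then $|y|\le\Gamma$, $\mathbb Ex^2\le(H+1)^2$, and

$$|y-y'|\le w|x-x'|+e,\qquad\mathbb Ew\le\kappa\Gamma^2,\quad\mathbb Ee=o(1),$$

for nonnegative random variables $w,e$. Pairs with the same index have probability $1/p$ and are absorbed in $e$.

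For any fixed $J$ and large $d$, summing a geometric series gives

$$\sum_{j=1}^J2^j\,\mathbb E\big[|y-y'|\mathbf 1_{|x-x'|\le2^{-j}}\big]\le3\kappa\Gamma^2.$$

Choose $t=2^{-j}$ for which the summand is at most $3\kappa\Gamma^2/J$.

*3) Constructing the function.* Let $k(s)=(1-|s|/t)_+$ and $n(s)=\mathbb Ek(s-x')$. For $\tau>0$, define

$$f_0(s)=\frac{\mathbb E[y'k(s-x')]}{n(s)+\tau t}.$$

This function is odd, bounded by $\Gamma$, and $2\Gamma/(\tau t^2)$-Lipschitz. It satisfies

$$|y-f_0(x)|\le\frac{\mathbb E[\,|y-y'|k(x-x')\mid x,y\,]}{\tau t}+\frac{\Gamma\tau t}{n(x)}.$$

For $H'\ge1$, partition $[-H',H']$ into at most $5H'/t$ intervals of length at most $t/2$. On each interval, $n$ is at least half the probability of that interval. Therefore $\mathbb E[\mathbf 1_{|x|\le H'}/n(x)]\le10H'/t$.

Let $f_1$ agree with $f_0$ on $[-H',H']$ and be constant beyond each endpoint. Then

$$\mathbb E|y-f_1(x)|\le\frac{3\kappa\Gamma^2}{J\tau}+10\Gamma\tau H'+\frac{2\Gamma(H+1)^2}{H'^2}.$$

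Choose $H'$, then $\tau$, then $J$, so that the right side is at most $\eta^2/(8\Gamma)$. This gives $\mathbb E|y-f_1(x)|^2\le\eta^2/4$.

The function $f(s)=\sqrt qf_1(s/\sqrt q)$ belongs to $\mathcal F_\Lambda$ for $\Lambda=\max\{H',2\Gamma4^J/\tau\}$. It satisfies $\|m-f(\bar A)\|\le(\eta/2+o(1))\sqrt d$. By (3), replacing $\bar A$ by $A$ adds only $o(\sqrt d)$.

### D. Proof of Proposition 1

We may assume $\varepsilon\le1/4$. It suffices to prove the claim with losses $O(\Gamma\varepsilon)$ in place of $\varepsilon$. In this proof, $C$ denotes absolute constants.

*1) Reduction to one orbit.* Write $\phi=\phi_{X,\lambda}$ and $\bar\phi=\mathbb E\phi(Y)$. Since $|\phi(Y)|\le3\Gamma^2d$, the event $\phi(Y)\ge\bar\phi-\varepsilon d$ has probability at least $\varepsilon/(7\Gamma^2)$.

Every invariant law is a mixture of uniform orbit measures. By admissibility, some orbit of operator norm at most $\Gamma\sqrt q$ gives this event probability at least $2^{-Rd}\varepsilon/(7\Gamma^2)$. Let $P$ be its uniform measure, and let $y\le\Gamma\sqrt d$ be the common norm of its elements. With $c=\bar\phi-\varepsilon d+\lambda y^2$ and $d$ large,

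$$P(\langle X,Y\rangle\ge c)\ge e^{-(R\ln2+\varepsilon)d}.$$

*2) The potential.* Set $b=(R+2)/\varepsilon$ and

$$\psi(s)=-\varepsilon d\ln\big(1+e^{b(c-s)/(\varepsilon d)}\big).$$

Then $\psi(s)\le\min\{0,b(s-c)\}$, and $\psi(s)\ge-\varepsilon d$ for $s\ge c$. Also $0\le\psi'\le b$ and $|\psi''|\le b^2/(\varepsilon d)$. Define

$$\Phi(Z)=\ln\mathbb E_Pe^{\langle Z,Y\rangle},\qquad\Psi(Z)=\ln\mathbb E_Pe^{\langle Z,Y\rangle+\psi(\langle X,Y\rangle)},\qquad\Theta=\Psi-\Phi.$$

Both $\Phi$ and $\Psi$ are convex and $y$-Lipschitz. Furthermore,

$$\Theta\le0,\qquad\Theta(0)\ge-(R\ln2+2\varepsilon)d.\tag{9}$$

Let $\mu_Z$ be the tilted probability measure in the definition of $\Psi(Z)$. Its mean is $\nabla\Psi(Z)$. Jensen's inequality gives

$$\Theta(Z)=-\ln\mathbb E_{\mu_Z}e^{-\psi}\le\mathbb E_{\mu_Z}\psi\le b(\langle X,\nabla\Psi(Z)\rangle-c).$$

Consequently, whenever $\Theta(Z)\ge-(R+2)d$,

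$$\nabla\Psi(Z)\in\mathcal K:=\{u:\|u\|\le y,\ \langle X,u\rangle\ge c-\varepsilon d\}.\tag{10}$$

Choose the parameters in the following order. Set $T=\lceil\varepsilon^{-2}\rceil$, $\eta=\varepsilon/(C_0\Gamma T)$ for a large absolute $C_0$, and $H=4\Gamma T+2b+1$. Take $\Lambda$ from Lemma 3. Choose $\delta$ so that $T/\delta$ is an integer, $3\Lambda\sqrt\delta\le\eta$ and $6\Gamma\sqrt\delta\le1$. None of these choices depends on $P$, $c$ or $X$.

*3) Locating the gradient.* We claim that

$${\rm dist}(\nabla\Psi(Z),\mathcal C(Z))\le2\eta\sqrt d\qquad\text{if }\|Z\|\le(4\Gamma T+1)\sqrt d.\tag{11}$$

Draw $Y\sim\mu_Z$ and observe $s=\langle X,Y\rangle+\sqrt d\,\zeta$, where $\zeta$ is an independent standard normal. Given $s$, the law of $Y$ has the form in Lemma 3, with $A=Z+\psi'(s)X$ and

$$r(Y)=\psi(\langle X,Y\rangle)-\psi'(s)\langle X,Y\rangle-\frac{(s-\langle X,Y\rangle)^2}{2d}.$$

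Here $\|\nabla r\|\le2(b^2/\varepsilon+1)|\zeta|$. By Markov's inequality, the hypothesis of Lemma 3 holds outside a set of $s$ of probability $o(1)$. For all other $s$, the conditional mean is within $\eta\sqrt d$ of the convex set $\mathcal C(Z)$. All conditional means have norm at most $\Gamma\sqrt d$, so averaging over $s$ proves (11).

*4) A direction that raises $\Psi$.* Call $Z$ *good* if $\|Z\|\le4\Gamma T\sqrt d$ and $\Theta(Z)\ge-(R+1)d$. We show that for each good $Z$ there is a fixed $u\in\mathcal U(Z)$, within $6\eta\sqrt d$ of $\mathcal K$, such that

$$\Psi(Z+\delta u+\sqrt\delta W)\ge\Psi(Z)+\tfrac\delta2(y^2+\|u\|^2)-C\Gamma\eta\delta d\tag{12}$$

with probability $1-o(1)$ over a standard Gaussian $W$.

Let $W_t$ be standard Brownian motion, and solve $dZ_t=\nabla\Psi(Z_t)dt+dW_t$ with $Z_0=Z$. Put $\bar u=\delta^{-1}\int_0^\delta\nabla\Psi(Z_t)dt$. Since $\Delta\Psi+\|\nabla\Psi\|^2=y^2$, Itô's formula and Jensen's inequality give

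$$\Psi(Z+\delta\bar u+W_\delta)\ge\Psi(Z)+\tfrac\delta2(y^2+\|\bar u\|^2)+\int_0^\delta\langle\nabla\Psi(Z_t),dW_t\rangle.$$

The stochastic integral has variance $O(d)$. With probability $1-o(1)$, it is at least $-\eta\delta d$ and $\sup_{t\le\delta}\|Z_t-Z\|\le3\sqrt{\delta d}$.

On this event, $\Theta(Z_t)\ge-(R+2)d$ throughout, so $\bar u\in\mathcal K$ by (10). By (11), (3) and convexity, $\bar u$ is within $3\eta\sqrt d$ of $\mathcal C(Z)$. It is therefore within $6\eta\sqrt d$ of some $u\in\mathcal U(Z)$. That $u$ satisfies (12) with $W=W_\delta/\sqrt\delta$, although it may depend on the Brownian path.

Since $\mathcal U(Z)$ has bounded size, one fixed $u$ has these properties with probability bounded away from zero. For fixed $u$, the left side of (12) has variance at most $\delta y^2$, by the Gaussian Poincaré inequality. Chebyshev's inequality then shows that its mean is at least the right side minus $O(\sqrt d)$. After increasing $C$, (12) holds for this $u$ with probability $1-o(1)$.

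*5) Bounding the increase of $\Phi$.* Let $v$ be the prediction in Scheme 1, and put $h=u-v$. Then $\|h\|\le2\Gamma\sqrt d$. The projection of $h$ on ${\rm span}\{e_ie_i'^T\}$ has norm at most $\sqrt p$. This span contains $v$ and every $f(Z)$. Hence, uniformly in $f\in\mathcal F_\Lambda$,

$$\langle f(Z),h\rangle=o(d),\qquad\|u\|^2-\|v\|^2=\|h\|^2+o(d).\tag{13}$$

Put $\tilde Z=Z+\delta u+\sqrt\delta W$. With probability $1-o(1)$, we have $\|\tilde Z-Z\|\le3\sqrt{\delta d}$. Lemma 3 with $r=0$, followed by (3), then places $\nabla\Phi(\tilde Z)$ within $2\eta\sqrt d$ of some $f(Z)$. By convexity and (13),

$$\Phi(\tilde Z)-\Phi(Z+\delta v+\sqrt\delta W)\le\delta\langle\nabla\Phi(\tilde Z),h\rangle\le C\Gamma\eta\delta d.$$

The relative entropy of $N(\sqrt\delta v,I)$ from $N(0,I)$ is $\delta\|v\|^2/2$. The Gibbs variational inequality gives

$$\mathbb E\Phi(Z+\delta v+\sqrt\delta W)\le\ln\mathbb Ee^{\Phi(Z+\sqrt\delta W)}+\tfrac\delta2\|v\|^2=\Phi(Z)+\tfrac\delta2(y^2+\|v\|^2).$$

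The random variable on the left again has variance $O(d)$. Combining these bounds with (12) and (13), we obtain

$$\Theta(\tilde Z)-\Theta(Z)\ge\tfrac\delta2\|h\|^2-C\Gamma\eta\delta d\tag{14}$$

with probability $1-o(1)$.

*6) Following one branch.* At each good state, choose the direction from Step 4. At other states, choose any candidate. Since $\|\sqrt\delta h\|\le\sqrt d$, Lemma 1 couples stage $k$ with a matrix $W_k$ that is standard Gaussian given the past. The $W_k$ are thus independent.

By Markov's inequality, the actual next state is within $\eta\delta\sqrt d$ of $\tilde Z$, except with probability $C/(L\eta^2\delta)$. Choose $L$ so that these probabilities sum to at most $\varepsilon'/2$ over all stages. As $\Theta$ is $2y$-Lipschitz, (14) then holds for the actual next state, with a larger $C$. With probability $1-o(1)$, all partial sums of $\sqrt\delta W_k$ have norm at most $2\sqrt{Td}$.

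Outside an event of probability at most $\varepsilon'$, induction now shows that every state is good. Indeed, its norm is at most $(\Gamma T+2\sqrt T+\eta T)\sqrt d\le4\Gamma T\sqrt d$. Its potential is at least $\Theta(0)-C\Gamma\eta Td\ge-(R+1)d$.

Summing (14) and using (9) yields

$$\sum_k\tfrac\delta2\|h_k\|^2\le(R\ln2+3\varepsilon)d.$$

By Lemma 1, this branch uses $(R+O(\varepsilon))d$ bits, including the hinge vectors.

Its reconstruction $\hat Y$ differs from the average of the chosen directions by at most $(2/\sqrt T+\eta)\sqrt d$. Since $\mathcal K$ is convex, ${\rm dist}(\hat Y,\mathcal K)\le3\varepsilon\sqrt d$. Therefore $\|\hat Y\|\le2\Gamma\sqrt d$ and

$$\phi(\hat Y)\ge c-\lambda y^2-C\Gamma\varepsilon d=\bar\phi-O(\Gamma\varepsilon d).$$

Rescaling $\varepsilon$ proves the proposition.

### E. Proof of Corollary 1

The first inequality in (5) is the Shannon lower bound. Note that $1\le\mathcal P\le1+a$.

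For the second inequality, take a small $\varepsilon_1\le\varepsilon/2$ and set $D=\mathcal P2^{-2(R-2\varepsilon_1)}\le1$. Write $G=Y+\sqrt DW''$, where $Y=S+\sqrt{1-D}\,W'$ and $W',W''$ are independent standard Gaussian matrices. The information density $i(G;Y)$ has mean $(R-2\varepsilon_1)d\ln2$.

Let $\pi$ be the density of $G$. It is invariant, so $\ln\pi(G)$ has the law of $\ln\pi(S_0+W)$ for any fixed $S_0$ on the orbit. Also $\nabla\ln\pi(G)=-\mathbb E[W\mid G]$. The Gaussian Poincaré inequality gives ${\rm Var}\ln\pi(G)\le d$. Hence ${\rm Var}\,i(G;Y)=O(d)$.

The random coding bound [23, Lemma 9.3.1] states that $n$ independent codewords $Y_j$ with the law of $Y$ satisfy

$$\Pr\big(\min_j\|G-Y_j\|^2>t\big)\le\Pr(\|G-Y\|^2>t)+\Pr(i(G;Y)>s)+e^{-ne^{-s}}.$$

Take $n=\lfloor2^{(R-\varepsilon_1)d}\rfloor-1$, $t=(D+\varepsilon_1)d$ and $s=(R-\frac32\varepsilon_1)d\ln2$. The right side is $o(1)$. Adding the zero codeword and using $\mathbb E\|G\|^4=O(d^2)$, we obtain

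$$\mathbb ED_G(R-\varepsilon_1)\le D+\varepsilon_1+o(1).$$

Apply Theorem 1 with parameters $(R-\varepsilon_1,\varepsilon_1)$ to $G/(\sqrt a+2)$. On the event of probability $o(1)$ that this matrix has norm above $\sqrt d$, send the zero reconstruction. For small enough $\varepsilon_1$, this proves (5).

To prove (6), use the SVD change of variables [24]. The ordered singular values $\mathbf s$ have density $\Omega J(\mathbf s)\pi({\rm diag}\,\mathbf s)$, where

$$J(\mathbf s)=\prod_{i<j}(s_i^2-s_j^2)\prod_is_i^{q-p},\qquad\Omega=2^{-p}\prod_{k=1}^p|\mathbb S^{k-1}|\prod_{k=q-p+1}^q|\mathbb S^{k-1}|.$$

Thus $h(G)=h(\mathbf s)+\mathbb E\ln J+\ln\Omega$. The second moment bound gives $h(\mathbf s)\le O(p\ln d)$.

For a lower bound on $h(\mathbf s)$, perturb $\mathbf s$ by $\mathbf t$ with $1/d\ge t_1\ge\dots\ge t_p\ge0$. These perturbations have volume $d^{-p}/p!$ and do not decrease $J$. They decrease $\ln\pi$ by at most $(\|\mathbf s\|+\|S\|+1)\sqrt p/d$. Since the density integrates to one, its expected logarithm is at most $O(p\ln d)$. Hence $h(\mathbf s)=o(d)$.

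Finally, summing $\ln|\mathbb S^{k-1}|=\frac k2\ln(2\pi e/k)+O(\ln2k)$ gives $\frac2d\ln\Omega=\ln(2\pi e/q)+c_\alpha+o(1)$. Substituting $s_i^2=qx_i$ proves (6).

### F. Proof of Theorem 2

Here $C$ denotes constants depending only on $R$. Lemma 2(b), with a parameter depending only on $R$, shows that $V_G(R)\le C$. Assume that $\Gamma=1/\varepsilon$ is an integer.

*1) Construction.* Encode $G_1=G-{\rm clip}_\Gamma(G)$ as $\hat G_1$ by Lemma 2(a). Obtain $G_0$ from ${\rm clip}_\Gamma(G)$ by rounding the singular values down to multiples of $\varepsilon\sqrt q$. Then $\|G-\hat G_1-G_0\|\le2\varepsilon\sqrt d$.

The space $\mathcal V=\{f(G_0):f\text{ odd}\}$ has dimension at most $\varepsilon^{-2}$. Let $\Pi$ be the orthogonal projection onto it, and put $\Gamma^*=2^{1/\varepsilon^2}\Gamma$.

Choose a net of the pairs $(X,\lambda)$ with $X\in\mathcal V$, $\|X\|\le\sqrt d$ and $\lambda\in[0,1]$. Make it fine enough to approximate every $\phi_{X,\lambda}$ within $\varepsilon d/2$ on matrices of norm at most $2\Gamma^*\sqrt d$. Its size is at most some $n_\varepsilon$ depending only on $\varepsilon$.

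For each $X$ in the net, form the list of Proposition 1 with operator bound $\Gamma^*$, comparison rate $R+C\varepsilon$, accuracy $\varepsilon$ and failure probability $\varepsilon^2/n_\varepsilon$. Let $\{\hat Y_j\}$ be the union of these lists. Choose a probability vector $w$ minimizing

$$\mathcal E(w)=\sum_jw_j\|\hat Y_j-G_0\|^2+\frac8\varepsilon\|\bar Y-G_0\|^2,\qquad\bar Y=\sum_jw_j\Pi\hat Y_j.$$

This is a convex quadratic program of bounded size. Draw an index $I$ from $w$.

The net, lists and weights are computed in a shared uniformly random frame. That is, they are computed from $O_1G_0O_2^T$, using no other information about $G$, and the results are rotated back. With $Q$ from Lemma 2(b), the output is

$$\hat G=\hat Y_I+\hat G_1+Q(G-\hat G_1-\bar Y).$$

The rate is $R+O(\varepsilon\log(1/\varepsilon))$, and the operation count is $O(d^{3/2})$.

*2) Unbiasedness.* The law of $\hat Y_I$ is invariant under every pair of orthogonal matrices fixing $G_0$. The matrices fixed by all such pairs are exactly those of $\mathcal V$. Indeed, sign changes eliminate the off-diagonal and null blocks, and each remaining block must commute with all orthogonal matrices. Thus $\mathbb E\hat Y_I=\Pi\,\mathbb E\hat Y_I=\mathbb E\bar Y$, which gives $\mathbb E\hat G=G$.

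Among matrices in $\mathcal V$, the matrix $\bar Y$ minimizes the $w$-weighted squared distance to the $\hat Y_j$. The error of $Q$ has conditional mean zero. Lemma 2(b) therefore gives

$$\mathbb E\|\hat G-G\|^2\le\mathbb E\min_w\mathcal E(w)+C\varepsilon d.\tag{15}$$

*3) A bounded comparison law.* Let $Y$ be the symmetrized output at $G$ of an unbiased quantizer within $\varepsilon$ of $V_G(R)$. Subtract an independent symmetrized encoding of $G_1$ from Lemma 2(a), and call the difference $Y'$. It is $(R+C\varepsilon)$-admissible and satisfies

$$\|\mathbb EY'-G_0\|\le2\varepsilon\sqrt d,\qquad\mathbb E\|Y'-G_0\|^2\le d(V_G(R)+C\varepsilon).$$

For $t_j=2^j\Gamma\sqrt q$ and any $s\ge0$, we have $\sum_{j\ge0}t_j(s-t_j)_+\le2s^2$. Apply this to the singular values of $Y'$. For some $j<\varepsilon^{-2}$, the matrix $Y''={\rm clip}_{2^j\Gamma}(Y')$ satisfies $t_j\mathbb E\|Y'-Y''\|_*\le C\varepsilon^2d$.

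Write $E=\mathbb E(Y'-Y'')=(G_0-\mathbb EY'')+(\mathbb EY'-G_0)$. The first summand has operator norm at most $2t_j$. Hence

$$\|E\|^2\le2t_j\|E\|_*+2\varepsilon\sqrt d\,\|E\|,$$

which gives $\|E\|\le C\varepsilon\sqrt d$. Clipping fixes $G_0$ and is 1-Lipschitz, so

$$\|\mathbb EY''-G_0\|\le C\varepsilon\sqrt d,\qquad\mathbb E\|Y''-G_0\|^2\le d(V_G(R)+C\varepsilon).\tag{16}$$

*4) Existence of good weights.* Condition on the frame, and apply Proposition 1 to $Y''$ at each point of the net. With probability at least $1-\varepsilon^2$,

$$\max_{X,\lambda}\min_j\big[\mathbb E\phi_{X,\lambda}(Y'')-\phi_{X,\lambda}(\hat Y_j)\big]\le2\varepsilon d,$$

where the maximum is over all $X\in\mathcal V$ with $\|X\|\le\sqrt d$ and all $\lambda\in[0,1]$. The bracket is linear in $(X,\lambda)$. By the minimax theorem, some $w$ satisfies

$$\sqrt d\,\|\bar Y-\Pi\,\mathbb EY''\|+\Big(\sum_jw_j\|\hat Y_j\|^2-\mathbb E\|Y''\|^2\Big)_+\le2\varepsilon d.$$

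Expanding the squares in $\mathcal E$ and using $G_0\in\mathcal V$ and (16), we obtain $\mathcal E(w)\le d(V_G(R)+C\varepsilon)$.

On the exceptional event, putting all weight on the zero matrix gives $\mathcal E\le9d/\varepsilon$. This contributes at most $9\varepsilon d$ to the expectation. Substituting in (15) and rescaling $\varepsilon$ proves the theorem.

## References

[1] Y. Du, S. Yang and K. Huang, "High-dimensional stochastic gradient quantization for communication-efficient edge learning," arXiv:1910.03865, 2019.

[2] D. Alistarh, D. Grubic, J. Li, R. Tomioka and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," *NeurIPS*, 2017.

[3] S. Vargaftik et al., "EDEN: Communication-efficient and robust distributed mean estimation for federated learning," *ICML*, 2022.

[4] A. Zandieh, M. Daliri, M. Hadian and V. Mirrokni, "TurboQuant: Online vector quantization with near-optimal distortion rate," *ICLR*, 2026.

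[5] Y. Feng, P. Indyk, M. Kapralov, D. Krachun and B. Prokhorov, "DASHQuant: Provable quantization with a single randomized Hadamard transform," arXiv:2605.13810, 2026.

[6] H. Ann, J. Lee and M. Oh, "Block-sphere vector quantization," arXiv:2605.19972, 2026.

[7] M. Neseem et al., "PRQ: Vector quantization with pseudo-random implicit codebooks," arXiv:2612.11878, 2026.

[8] A. Albasyoni, M. Safaryan, L. Condat and P. Richtárik, "Optimal gradient compression for distributed and federated learning," arXiv:2010.03246, 2020.

[9] R. Venkataramanan, T. Sarkar and S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," arXiv:1212.1707, 2012.

[10] W. Dai, Y. Liu and B. Rider, "Quantization bounds on Grassmann manifolds and applications to MIMO communications," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[11] H. Wang et al., "ATOMO: Communication-efficient learning via atomic sparsification," *NeurIPS*, 2018.

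[12] T. Vogels, S. P. Karimireddy and M. Jaggi, "PowerSGD: Practical low-rank gradient compression for distributed optimization," *NeurIPS*, 2019.

[13] R. Saha, V. Srivastava and M. Pilanci, "Matrix compression via randomized low rank and low precision factorization," *NeurIPS*, 2023.

[14] A. Harbuzova, O. Ordentlich and Y. Polyanskiy, "Price of metric universality in vector quantization is at most 0.11 bit," arXiv:2602.05790, 2026.

[15] A. Guionnet and O. Zeitouni, "Large deviations asymptotics for spherical integrals," *J. Funct. Anal.*, vol. 188, 2002.

[16] A. Guionnet and J. Huang, "Asymptotics of rectangular spherical integrals," *J. Funct. Anal.*, 2023.

[17] L. Theis, T. Salimans, M. D. Hoffman and F. Mentzer, "Lossy compression with Gaussian diffusion," arXiv:2206.08889, 2022.

[18] G. Ohayon, H. Manor, T. Michaeli and M. Elad, "Compressed image generation with denoising diffusion codebook models," *ICML*, 2025.

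[19] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.

[20] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, 2013.

[21] J. Bun, R. Allez, J.-P. Bouchaud and M. Potters, "Rotational invariant estimator for general noisy matrices," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[22] B. Collins, A. Guionnet and E. Maurel-Segala, "Asymptotics of unitary and orthogonal matrix integrals," *Adv. Math.*, vol. 222, 2009.

[23] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[24] A. Edelman and N. R. Rao, "Random matrix theory," *Acta Numerica*, vol. 14, 2005.
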